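\documentclass[a4paper,11pt]{article}

\usepackage[lmargin=30mm,rmargin=30mm]{geometry}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}
 {\begin{trivlist} \item[] {\bf Proof.\ }}{\hfill$\Box$ \end{trivlist}}

\title{\vspace{-20mm}Valid Inequalities and Facets for\\ Multi-Level Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
The {\em two-level partition problem}\/ asks for a partition of the nodes of a graph into at most $k$
clusters, each divided into at most $k'$ sub-clusters. Fairbrother, Letchford and Briggs linked the two
levels by their $(y,z)$-clique inequalities, and conjectured exactly when these and two other families
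define facets. We show that their inequalities are one instance of a construction that lifts every valid
inequality for ordinary graph partitioning to any number $L$ of levels. For each clique it gives $2^L-1$
inequalities. We prove that these, with $L$ trivial ones, imply every valid inequality in the numbers of
conflicts inside the clique, and we determine which of them define facets. In particular, the conjecture
fails for $(y,z)$-clique inequalities on $k'+1$ nodes with $k' \geqslant 3$, and holds in every other case.
Where it fails, we give stronger inequalities that do define facets. Finally, when $k'=2$, every facet of
the cut polytope other than a bound lifts to a facet.
\\*[2mm]
{\bf Keywords}: graph partitioning, polyhedral combinatorics, cutting planes, telecommunications.
\end{abstract}

\section{Introduction}

The planning of mobile networks leads naturally to graph partitioning. Every cell carries an integer
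identifier, and neighbouring cells interfere when their identifiers are congruent with respect to certain
moduli. Fairbrother, Letchford \& Briggs \cite{FLB} studied the case of two moduli, $k$ and $kk'$, under the
name {\em 2-level partition problem}\/ (2L-PP). Longer chains also occur. For example, the moduli that
matter in 5G networks include $3$, $6$ and $30$ \cite{Qiu}.

The main theorem of \cite{FLB} gives a family of cutting planes, the {\em $(y,z)$-clique}\/ inequalities,
which relate the two kinds of interference inside a clique. The strength of these and two other families
was left as a conjecture. As far as we know, neither the theorem nor the conjecture has been taken further.
We improve the theorem in four ways, each for an arbitrary graph and an arbitrary number $L$ of levels.
\begin{itemize}
\item For each non-empty set $S$ of levels, we give an affine map from the multi-level polytope onto a
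one-level polytope. Every valid inequality for the latter therefore lifts (Theorem~\ref{th:lift}). The
theorem of \cite{FLB} is the case $L=2$, $S=\{2\}$, applied to the generalised clique inequalities.
\item We show that the $2^L-1$ lifted clique inequalities, with $L$ trivial ones, completely describe the
convex hull of the conflict counts of a clique (Theorem~\ref{th:complete}).
\item We determine which of them define facets (Theorem~\ref{th:facet}). This settles the conjecture, which
needs exactly one correction. In that case the inequality of \cite{FLB} is an average of new facet-defining
inequalities (Theorem~\ref{th:tour}).
\item For $|S|=1$, we characterise when a general facet lifts to a facet (Theorem~\ref{th:free}).
The condition holds for all facets of the cut polytope except the bounds.
\end{itemize}

Section~\ref{se:lit} recalls the earlier work. Section~\ref{se:valid} defines the polytopes and derives the
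inequalities, and Section~\ref{se:facets} deals with facets. Section~\ref{se:conclusion} lists some open
questions. The longer proofs are collected in the Appendix.

\section{Literature Review} \label{se:lit}

We cover one level in Subsection~\ref{sub:lit1} and two levels in Subsection~\ref{sub:lit2}. Integer
programs with one set of edge variables per level are also used in hierarchical clustering (e.g.,
\cite{RP}), but there the number of parts into which a cluster may split is not prescribed.

Throughout, $G=(V,E)$ is a simple graph, and $E(C)$ is the set of edges with both ends in $C \subseteq V$.
For $\pi \in \RR^E$ and $F \subseteq E$ we write $\pi(F)=\sum_{e \in F}\pi_e$, and we shorten $\pi(E(C))$ to
$\pi(C)$. The incidence vector of the edges with exactly one end in $U \subseteq V$ is $\delta(U)$. We often
use the standard identity
\begin{equation} \label{eq:cut}
\delta(I \cup \{u\})+\delta(I \cup \{v\})-\delta(I)-\delta(I \cup \{u,v\}) \, = \, 2 \cdot {\bf 1}_{uv}
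\qquad (uv \in E, \; u,v \notin I),
\end{equation}
where ${\bf 1}_{uv}$ is a unit vector. It shows that the vectors $\delta(U)$ span $\RR^E$.

\subsection{The $k$-partition polytope} \label{sub:lit1}

Given an assignment of $k \geqslant 2$ colours to the nodes, let $\pi_e$ be $1$ if the ends of $e$ have the
same colour and $0$ otherwise. The convex hull $P_k(G)$ of these vectors is full-dimensional. Chopra \& Rao
\cite{CR93} introduced the {\em generalised clique}\/ inequalities: if $C$ is a clique with $n=Tk+R$ nodes,
where $0 \leqslant R<k$, then
\begin{equation} \label{eq:gen-clq}
\pi(C) \, \geqslant \, \tau_k(n) := \binom{T+1}{2}R+\binom{T}{2}(k-R)
\end{equation}
is valid for $P_k(G)$. Equality holds when each colour is used $T$ or $T+1$ times on $C$. Chopra \& Rao also
studied when \eqref{eq:gen-clq} defines a facet, and the case $L=1$ of our Theorem~\ref{th:facet} is not new.
Other families of facets appear in \cite{CR95,DGL,FL}.

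The map $\pi \mapsto {\bf 1}-\pi$ turns $P_2(G)$ into the {\em cut polytope}, for which many facets are
known \cite{DL}. Barahona \& Mahjoub \cite{BM} showed that, if $D$ is the edge set of a cycle and
$F \subseteq D$ has odd size, then
\begin{equation} \label{eq:cycle}
\pi(F)-\pi(D \setminus F) \, \geqslant \, 1+|F|-|D|
\end{equation}
is valid for $P_2(G)$, and defines a facet when the cycle is chordless. They also gave a polynomial-time
separation algorithm for these inequalities.

\subsection{The two-level problem} \label{sub:lit2}

In the 2L-PP, the binary variables $y_e$ and $z_e$ record whether the identifiers at the ends of $e$ are
congruent modulo $k$ and modulo $kk'$, respectively. Applying \eqref{eq:gen-clq} to each level gives the
{\em $y$-clique}\/ inequality $y(C) \geqslant \tau_k(|C|)$, for $|C|>k$, and the {\em $z$-clique}\/ inequality
$z(C) \geqslant \tau_{kk'}(|C|)$, for $|C|>kk'$. Theorem~3.1 of \cite{FLB} (we use the numbering of the arXiv
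version) adds the {\em $(y,z)$-clique}\/ inequality
\begin{equation} \label{eq:yz}
k' z(C) \, \geqslant \, y(C)-t'\binom{k'}{2}-\binom{r'}{2},
\end{equation}
where $|C|=t'k'+r'>k'$ and $0 \leqslant r'<k'$.

Put $r=|C| \bmod k$ and $R=|C| \bmod kk'$. It is shown in \cite{FLB} that the three inequalities are
redundant unless $r \ne 0$, $1<R<kk'-1$ and $r' \ne 0$, respectively. Conjecture~3.1 of that paper, based on
computer experiments, asserts that each of these conditions is also sufficient for a facet. Recent work on
identifier assignment has concentrated on heuristics for large instances; see \cite{Qiu} and its references.

\section{Formulation and Valid Inequalities} \label{se:valid}

We define the multi-level polytopes in Subsection~\ref{sub:form}, present the lifting in
Subsection~\ref{sub:lift}, and apply it to cliques in Subsection~\ref{sub:clq}.

\subsection{The multi-level polytopes} \label{sub:form}

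Fix integers $k_1,\ldots,k_L \geqslant 2$. A {\em colour}\/ is a word $a=(a_1,\ldots,a_L)$ in
$\ZZ_{k_1} \times \cdots \times \ZZ_{k_L}$. One may view it as an identifier written in mixed radix, least
significant digit first, so that congruence modulo $k_1 \cdots k_i$ means agreement in the first $i$ digits.
The {\em split level}\/ of two colours is the first position at which they differ, or $L+1$ if they are equal.

A {\em colouring}\/ $\chi$ gives each node an arbitrary colour. The split level of a pair of nodes is that of
their colours. We associate the following binary variables with $\chi$:
\begin{itemize}
\item $x_{va}=1$ if and only if $\chi(v)=a$;
\item $y^i_e=1$ if and only if the split level of $e$ exceeds $i$, for $i=1,\ldots,L$.
\end{itemize}
We also put $y^0_e=1$ and $d^i_e=y^{i-1}_e-y^i_e$. Thus $d^i_e=1$ exactly when $e$ has split level $i$.
The 2L-PP is the case $L=2$, $(k_1,k_2)=(k,k')$, $(y^1,y^2)=(y,z)$.

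Let $P$ be the convex hull of the vectors $(y^1,\ldots,y^L)$ of all colourings, and $P^x$ that of the vectors
$(x,y^1,\ldots,y^L)$. The conjecture in \cite{FLB} can be read as referring to either polytope, so we treat
both. The polytope $P$ is full-dimensional. Indeed, if the $i$th digit is $1$ on $U$ and all remaining digits
are $0$, then $d^i=\delta(U)$ and $d^j=0$ for $j \ne i$, and \eqref{eq:cut} applies.

\subsection{A lifting theorem} \label{sub:lift}

For $S \subseteq \{1,\ldots,L\}$, let $K(S)=\prod_{i \in S}k_i$, with $K(\emptyset)=1$. Let $S_{<i}$ and
$S_{>i}$ be the sets of members of $S$ below and above $i$. For non-empty $S$ and $e \in E$, define
\begin{equation} \label{eq:p}
p^S_e \, = \, \frac{1}{K(S)}\Big(1+\sum_{i \in S}K(S_{<i})\,\big(k_i y^i_e-y^{i-1}_e\big)\Big).
\end{equation}
Suppose that $e$ has split level $\ell$. The terms with $i<\ell$ telescope to $K(S_{<\ell})-1$. The term with
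$i=\ell$, if present, is $-K(S_{<\ell})$, and the later terms vanish. Hence
\begin{equation} \label{eq:val}
p^S_e \, = \,
\begin{cases}
0 & \text{if } \ell \in S,\\
1/K(S_{>\ell}) & \text{if } \ell \notin S.
\end{cases}
\end{equation}
Call a colour {\em flat}\/ (with respect to $S$) if its digits outside $S$ are all zero. There are $K(S)$
flat colours.

\begin{theorem} \label{th:lift}
For every non-empty $S$, the affine map $p^S$ sends $P$ onto $P_{K(S)}(G)$. Thus
$c \cdot p^S \geqslant c_0$ is valid for $P$ if and only if $c \cdot \pi \geqslant c_0$ is valid for
$P_{K(S)}(G)$.
\end{theorem}
\begin{proof}
Take a colouring. For each $i \in S$ and each word $w \in \ZZ_{k_1} \times \cdots \times \ZZ_{k_{i-1}}$, choose
$\theta_w \in \ZZ_{k_i}$ uniformly and independently at random. Give every node of colour $a$ the label
\begin{equation} \label{eq:label}
\big(a_i+\theta_{(a_1,\ldots,a_{i-1})}\big)_{i \in S}.
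\end{equation}
There are $K(S)$ possible labels, so the labelling defines a random point $\pi \in P_{K(S)}(G)$.

Consider an edge with split level $\ell$. The labels of its ends agree in the coordinates $i<\ell$. They
differ in coordinate $\ell$ if $\ell \in S$. In each coordinate $i>\ell$ they use different shifts, and so
agree with probability $1/k_i$, independently over $i$. By \eqref{eq:val}, the expectation of $\pi$ is $p^S$.
So $p^S \in P_{K(S)}(G)$.

If only flat colours are used, then \eqref{eq:val} shows that $p^S$ is the incidence vector of the
monochromatic edges. Every vertex of $P_{K(S)}(G)$ arises in this way.
\end{proof}

For the 2L-PP, the three maps are
\[
p^{\{1\}}=y, \qquad p^{\{1,2\}}=z, \qquad p^{\{2\}}=z+({\bf 1}-y)/k'.
\]
The last one turns every valid inequality for $P_{k'}(G)$ into an inequality linking $y$ and $z$.
\\*[3mm]
{\bf Remark:} Averaging over random relabellings is a standard device. The closest statement that we know
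of is the observation in \cite{MPSS} that every positive semidefinite matrix with entries in $\{0,\pm 1\}$
lies in the convex hull of those of rank one. When $k'=2$ and $G$ is complete, $2z-y$ is the off-diagonal
part of such a matrix.

\subsection{Clique inequalities} \label{sub:clq}

By Theorem~\ref{th:lift} and \eqref{eq:gen-clq}, the {\em $S$-clique}\/ inequality
\begin{equation} \label{eq:S}
p^S(C) \, \geqslant \, \tau_{K(S)}(|C|)
\end{equation}
is valid for every clique $C$ and every non-empty $S$. For $L=2$, the sets $\{1\}$ and $\{1,2\}$ give the
$y$- and $z$-clique inequalities. The set $\{2\}$ gives \eqref{eq:yz}, because
$k'\tau_{k'}(|C|)-\binom{|C|}{2}=-t'\binom{k'}{2}-\binom{r'}{2}$.

For larger $L$, applying the inequalities of \cite{FLB} to one or two of the levels yields only the cases
in which $S$ is an interval. There are $\binom{L+1}{2}$ of those, out of $2^L-1$.
\\*[3mm]
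{\bf Example:} Let $L=3$, $k_1=k_2=k_3=2$, $|C|=6$ and $S=\{1,3\}$. Then \eqref{eq:S} reads
$y^1(C)-y^2(C)+2y^3(C) \geqslant 4$. It defines a facet, by Theorem~\ref{th:facet} below.\hfill$\Box$
\\[3mm]
The next theorem shows that no further inequalities of the form $\sum_i c_i \, y^i(C) \geqslant c_0$ remain
to be found, whatever the signs of the coefficients.

\begin{theorem} \label{th:complete}
For any clique $C$, the convex hull of the vectors $\big(y^1(C),\ldots,y^L(C)\big)$ of all colourings is
described by the $2^L-1$ inequalities \eqref{eq:S}, together with $y^i(C) \leqslant y^{i-1}(C)$ for
$i=1,\ldots,L$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

To strengthen \eqref{eq:S}, one must therefore give up treating all edges of $C$ alike. The following
{\em tour}\/ inequalities do so.

\begin{proposition} \label{pr:tour}
Let $2 \leqslant i \leqslant L$, let $C$ be a clique with $k_i+1$ nodes, and let $H$ be the edge set of a
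Hamiltonian cycle on $C$. Then
\begin{equation} \label{eq:tour}
2\,y^i(C) \, \geqslant \, y^{i-1}(H)-(k_i-1)
\end{equation}
is valid for $P$. Averaging \eqref{eq:tour} over all choices of $H$ gives the $\{i\}$-clique inequality
on $C$, multiplied by two.
\end{proposition}
\begin{proof}
If all nodes of $C$ agree in their first $i-1$ digits, then two of them also agree in digit $i$. The left-hand
side is then at least $2$, and the right-hand side equals $2$. Otherwise, at least two edges of $H$ have
$y^{i-1}_e=0$, and the right-hand side is at most $0$.

Each edge of $E(C)$ lies in a fraction $2/k_i$ of the Hamiltonian cycles. So the average slack of
\eqref{eq:tour} is $2y^i(C)-(2/k_i)\,y^{i-1}(C)+k_i-1$, which equals $2\big(p^{\{i\}}(C)-1\big)$.
\end{proof}

\section{Facets} \label{se:facets}

Subsection~\ref{sub:f-clq} treats the clique and tour inequalities. Subsection~\ref{sub:f-gen} treats the
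lifting of general facets.

\subsection{Clique and tour inequalities} \label{sub:f-clq}

In this subsection, $S$ is non-empty, $K=K(S)$, and $C$ is a clique with $n=TK+R$ nodes, where
$0 \leqslant R<K$. We assume $n>K$, since otherwise \eqref{eq:S} is just the sum of the inequalities
$p^S_e \geqslant 0$ over $E(C)$. We say that $(S,C)$ is {\em exceptional}\/ if
\[
S=\{i\}, \qquad i \geqslant 2, \qquad k_i \geqslant 3 \qquad \text{and} \qquad n=k_i+1.
\]

It helps to rewrite \eqref{eq:S}. Group the nodes of $C$ by their first $i$ digits, and let $q_i$ be the sum
of the squares of the group sizes. Then $q_i=n+2y^i(C)$ and $q_0=n^2$. Define
\[
\Phi_S=\sum_{i \in S}K(S_{<i})\,(k_iq_i-q_{i-1}), \qquad \rho_m(n)=(n \bmod m)\big(m-(n \bmod m)\big).
\]
From \eqref{eq:p} we get $K\big(n+2p^S(C)\big)=n^2+\Phi_S$, and from \eqref{eq:gen-clq} we get
$K\big(n+2\tau_K(n)\big)=n^2+\rho_K(n)$. So, for a clique of any size, \eqref{eq:S} is equivalent to
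\begin{equation} \label{eq:Phi}
\Phi_S \, \geqslant \, \rho_{K(S)}(n).
\end{equation}

We begin with necessary conditions. Parts (a) and (b) of the following lemma extend the arguments of
Lemma~3.2 and Theorem~3.2 in \cite{FLB}.

\begin{lemma} \label{le:nec}
The $S$-clique inequality defines a facet of neither $P$ nor $P^x$ if (a) $R=0$, or (b) $|S| \geqslant 2$
and $R \in \{1,K-1\}$, or (c) $(S,C)$ is exceptional.
\end{lemma}
\begin{proof}
Since $P$ is a full-dimensional projection of $P^x$, it is enough to write the inequality as a positive
combination of valid inequalities for $P$ that are not multiples of it.

(a) Here $n \geqslant 4$, $\tau_K(n)=n(T-1)/2$ and $\tau_K(n-1)=(n-2)(T-1)/2$. So the $S$-clique inequalities
on the sets $C \setminus \{v\}$, for $v \in C$, add up to $n-2$ times the one on $C$.

(b) Let $s=\min S$, $S'=S \setminus \{s\}$ and $m=K(S')$. Then $\Phi_S=\Phi_{\{s\}}+k_s\Phi_{S'}$. As
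$n \equiv \pm 1$ modulo both $k_s$ and $m$, we also have
\[
\rho_{k_s}(n)+k_s\rho_m(n)=(k_s-1)+k_s(m-1)=K-1=\rho_K(n).
\]

(c) Apply Proposition~\ref{pr:tour}. Since $n \geqslant 4$, each cycle $H$ omits an edge of $E(C)$, so
\eqref{eq:tour} is not a multiple of \eqref{eq:S}.
\end{proof}

For the converse we need a fact about cuts of a fixed size. It fails when $|A|=M+1 \geqslant 4$, and this is
the source of the exceptional case.

\begin{lemma} \label{le:span}
Let $A$ be a clique and let $M \geqslant 2$ be an integer. Suppose that $|A| \geqslant M+2$ and $|A| \ne 2M$,
or that $(|A|,M)=(3,2)$. If $\alpha \in \RR^E$ is supported on $E(A)$, and $\alpha \cdot \delta(U)=0$ for all
$U \subset A$ with $|U|=M$, then $\alpha=0$.
\end{lemma}
\begin{proof}
If $(|A|,M)=(3,2)$, any two of the three entries of $\alpha$ on $E(A)$ sum to zero, so $\alpha=0$.

Otherwise, take distinct $u,u',v,v' \in A$ and a set $I$ of $M-2$ other nodes of $A$. By \eqref{eq:cut}, the
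equations for $I \cup \{u,v\}$ and $I \cup \{u',v'\}$, minus those for $I \cup \{u,v'\}$ and $I \cup \{u',v\}$,
give $\alpha_{uv}-\alpha_{u'v}=\alpha_{uv'}-\alpha_{u'v'}$. So, for fixed $u$ and $u'$, the number
$\varepsilon=\alpha_{uv}-\alpha_{u'v}$ does not depend on $v$. Now take a set $J$ of $M-1$ nodes of
$A \setminus \{u,u'\}$. Subtracting the equations for $J \cup \{u\}$ and $J \cup \{u'\}$ gives
$(|A|-2M)\,\varepsilon=0$. Hence $\alpha$ is constant on $E(A)$, and the constant must be zero.
\end{proof}

\begin{theorem} \label{th:facet}
The $S$-clique inequality \eqref{eq:S} defines a facet of $P$ if and only if one of the following holds:
\begin{itemize}
\item $|S|=1$, $R \ne 0$ and $(S,C)$ is not exceptional;
\item $|S| \geqslant 2$ and $2 \leqslant R \leqslant K-2$.
\end{itemize}
The same is true for $P^x$.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{le:nec}. Sufficiency is proved in the Appendix.
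\end{proof}

Taking $L=2$ settles Conjecture~3.1 of \cite{FLB}.

\begin{corollary}
In the notation of Subsection~\ref{sub:lit2}, the following hold for every graph and all
$k,k' \geqslant 2$, with or without the $x$ variables.
\begin{itemize}
\item A $y$-clique inequality is facet-defining exactly when $r \ne 0$.
\item A $z$-clique inequality is facet-defining exactly when $1<R<kk'-1$.
\item A $(y,z)$-clique inequality is facet-defining exactly when $r' \ne 0$ and, in addition, $k'=2$ or
$|C| \geqslant k'+2$.
\end{itemize}
\end{corollary}

\noindent
{\bf Example:} The smallest counter-example to the conjecture can be checked by hand. Let $G$ be the
complete graph on four nodes, $C=V$ and $k'=3$. Then \eqref{eq:yz} reads $3z(C) \geqslant y(C)-3$, and $r'=1$.
Equality holds at six points with $y={\bf 1}$ and $z$ a single edge, and at four points with $y$ a triangle and
$z=0$. These are the only tight vertices, whereas a facet of the $12$-dimensional polytope $P$ needs at least
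twelve. The inequality follows from the three tour inequalities $2z(C) \geqslant y(H)-2$.\hfill$\Box$
\\[3mm]
The tour inequalities, in turn, cannot be strengthened.

\begin{theorem} \label{th:tour}
Every tour inequality \eqref{eq:tour} defines a facet of $P$ and of $P^x$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{Lifting general facets} \label{sub:f-gen}

Fix a level $i$, and let $c \cdot \pi \geqslant c_0$ define a facet of $P_{k_i}(G)$. Call a labelling
$\sigma:V \to \ZZ_{k_i}$ {\em tight}\/ if its vector $\pi$ lies on the facet. Call a set $U \subseteq V$
{\em free}\/ if there is a labelling $\sigma$ such that $\sigma+t\,{\bf 1}_U$ is tight for every
$t \in \ZZ_{k_i}$.

\begin{theorem} \label{th:free}
Suppose that the facet is not given by a bound $\pi_e \geqslant 0$. The lifted inequality
$c \cdot p^{\{i\}} \geqslant c_0$ defines a facet of $P$ if and only if $i=1$ or the vectors $\delta(U)$ of
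the free sets span $\RR^E$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{corollary} \label{co:cut}
Let $k_i=2$. If $c \cdot \pi \geqslant c_0$ defines a facet of $P_2(G)$ and is not a bound on a single
variable, then $c \cdot p^{\{i\}} \geqslant c_0$ defines a facet of $P$.
\end{corollary}
\begin{proof}
The projection of $P_2(G)$ onto any two coordinates is the unit square, so $c$ has at least three non-zero
entries. Let $\alpha$ be orthogonal to $\delta(U)$ for every free $U$, and put $Q(\xi)=\sum_e\alpha_e\xi_e^2$.

Take two tight labellings, with vectors $\pi$ and $\pi'$. The set $U$ on which they differ is free, and
$\delta(U)_e=(\pi_e-\pi'_e)^2$. So $Q(\pi-\pi')=0$. Let $B$ be the symmetric bilinear form of $Q$, and fix one
tight vector $\pi^0$. Then
\[
2B(\pi-\pi^0,\pi'-\pi^0)=Q(\pi-\pi^0)+Q(\pi'-\pi^0)-Q(\pi-\pi')=0.
\]
The vectors $\pi-\pi^0$ span the hyperplane $c^\perp$, so $Q$ vanishes on $c^\perp$.

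If $c_e=0$, then ${\bf 1}_e \in c^\perp$, and so $\alpha_e=0$. If $c_e$ and $c_f$ are non-zero and $e \ne f$,
the vector ${\bf 1}_e/c_e-{\bf 1}_f/c_f$ gives $\alpha_e/c_e^2+\alpha_f/c_f^2=0$. Three or more numbers whose
pairwise sums vanish are all zero. Hence $\alpha=0$, and Theorem~\ref{th:free} applies.
\end{proof}

\noindent
{\bf Example:} Consider the 2L-PP with $k'=2$, the value used in the experiments of \cite{FLB}. Lifting
\eqref{eq:cycle} gives
\[
\sum_{e \in F}(2z_e-y_e)-\sum_{e \in D \setminus F}(2z_e-y_e) \, \geqslant \, 2-|D|.
\]
These inequalities define facets of $P$ for all chordless cycles. They can be separated in polynomial time
by running the algorithm of \cite{BM} on the point $z+({\bf 1}-y)/2$. When $F=D$ is a triangle, we recover
\eqref{eq:yz} with $|C|=3$.\hfill$\Box$

\section{Conclusions} \label{se:conclusion}

The three families of cutting planes in \cite{FLB} correspond to the three non-empty subsets of a set of two
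levels. With $L$ levels there is one family for each non-empty subset. None of them can be dropped from
Theorem~\ref{th:complete} in general: if every $k_i \geqslant 3$ and $|C|=k_1 \cdots k_L+2$, then all
$2^L-1$ inequalities define distinct facets. We have identified exactly which members of these families
define facets, replaced the exceptional ones by facets, and obtained many more facets by lifting.

Our results are theoretical, and we have not tested the new inequalities in a cutting-plane algorithm. Two
further questions seem natural. One is to extend Theorem~\ref{th:free} to sets $S$ with several elements. The
other is to handle moduli that do not form a chain under divisibility, such as $4$ and $6$.

\section*{Appendix}

\noindent
{\bf Proof of Theorem \ref{th:complete}:}
We use the coordinates $q_1,\ldots,q_L$ of Subsection~\ref{sub:f-clq}. The inequalities become
\eqref{eq:Phi} and $q_{i-1}-q_i \geqslant 0$, and all are valid. Note that $\Phi_\emptyset=0=\rho_1(n)$.

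\smallskip
{\em Claim.} For every $c \in \RR^L$ there are a real number $\gamma$, a chain
$S_1 \supset \cdots \supset S_h=\emptyset$ of sets of levels, and numbers $\nu_j,\mu_i \geqslant 0$ such that
\begin{equation} \label{eq:dual}
\sum_{i=1}^L c_iq_i \, = \, \gamma q_0+\sum_{j=1}^h\nu_j\Phi_{S_j}+\sum_{i=1}^L\mu_i(q_{i-1}-q_i)
\end{equation}
as linear forms in $q_0,\ldots,q_L$. Moreover, for every $n \geqslant 0$, some colouring of $n$ nodes has
$\Phi_{S_j}=\rho_{K(S_j)}(n)$ for all $j$ and $\mu_i(q_{i-1}-q_i)=0$ for all $i$.

\smallskip
Since $q_0=n^2$ is fixed, the claim shows that every linear function attains its minimum over the given
system at a colouring. This implies the theorem.

We prove the claim by induction on $L$, the case $L=0$ being trivial. Apply it to the levels $2,\ldots,L$,
with $q_1$ in the role of $q_0$. This gives a chain of subsets of $\{2,\ldots,L\}$ and, for some real $\lambda$,
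an identity
\[
\sum_{i=1}^L c_iq_i \, = \, \lambda q_1+\sum_{j=1}^h\nu_j\Phi_{S_j}+\sum_{i=2}^L\mu_i(q_{i-1}-q_i).
\]
Put $m_j=K(S_j)$, so that $m_{j+1}$ divides $m_j$. Suppose that we use the first digit to divide the nodes
into groups of sizes $n_1,\ldots,n_{k_1}$, and choose the other digits in each group as the induction
hypothesis prescribes. Each of $q_1,\ldots,q_L$ is additive over the groups. So $\mu_i(q_{i-1}-q_i)=0$ for
$i \geqslant 2$, and
\begin{equation} \label{eq:add}
\Phi_{S_j}=\sum_{b=1}^{k_1}\rho_{m_j}(n_b) \qquad (j=1,\ldots,h).
\end{equation}

If $\lambda \leqslant 0$, take $\gamma=\lambda$ and $\mu_1=-\lambda$, keep the chain, and put all nodes in one
group. Then $q_1=q_0$, and the claim holds.

Now let $\lambda>0$. As $\Phi_{S_h}=0$, we may increase $\nu_h$ so that $\sum_j\nu_j \geqslant \lambda$. Let
$j^*$ be the least index with $\nu_1+\cdots+\nu_{j^*} \geqslant \lambda$. Put $\beta_j=\nu_j$ for $j<j^*$,
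$\beta_{j^*}=\lambda-\sum_{j<j^*}\nu_j$, and $\beta_j=0$ for $j>j^*$. Since
$\Phi_{S_j \cup \{1\}}=k_1q_1-q_0+k_1\Phi_{S_j}$, we have
\[
\lambda q_1+\sum_{j}\nu_j\Phi_{S_j} \, = \, \frac{\lambda}{k_1}\,q_0
+\sum_{j \leqslant j^*}\frac{\beta_j}{k_1}\,\Phi_{S_j \cup \{1\}}
+\sum_{j \geqslant j^*}(\nu_j-\beta_j)\,\Phi_{S_j}.
\]
This gives \eqref{eq:dual}, with $\mu_1=0$ and the chain
\[
S_1 \cup \{1\} \supset \cdots \supset S_{j^*} \cup \{1\} \supset S_{j^*} \supset \cdots \supset S_h.
\]

It remains to choose the group sizes. Let $m=m_{j^*}$ and $t=\lfloor n/(k_1m) \rfloor$. Put $tm$ nodes in each
group, and use the remaining nodes to fill the groups up to size $(t+1)m$, one group after another. Then all
sizes lie in $[tm,(t+1)m]$, and at most one is not divisible by $m$.

If $j \geqslant j^*$, then $m_j$ divides $m$. At most one size is not divisible by $m_j$, and \eqref{eq:add}
gives $\Phi_{S_j}=\rho_{m_j}(n)$.

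If $j \leqslant j^*$, then $m$ divides $m_j$. So there is an integer $t_j$ such that $n_b=t_jm_j+r_b$ with
$0 \leqslant r_b \leqslant m_j$ for all $b$. Let $r=\sum_b r_b$, so that $n=t_jk_1m_j+r$ and
$0 \leqslant r \leqslant k_1m_j$. We have $k_1q_1-q_0=k_1\sum_b r_b^2-r^2$. Hence, by \eqref{eq:add},
\[
\Phi_{S_j \cup \{1\}}=k_1\sum_b r_b^2-r^2+k_1\sum_b r_b(m_j-r_b)=r(k_1m_j-r)=\rho_{k_1m_j}(n).
\]
This proves the claim.\hfill$\Box$\\

\noindent
{\bf Proof of Theorem \ref{th:facet} (sufficiency):}
Assume that $R \ne 0$, and that $2 \leqslant R \leqslant K-2$ if $|S| \geqslant 2$. For later use, we allow
$(S,C)$ to be exceptional. Let $s=\min S$, and recall that $T \geqslant 1$. A {\em root}\/ is a colouring that
satisfies \eqref{eq:S} with equality. We use three ways of producing roots.

\begin{itemize}
\item[(R1)] A root remains a root if we recolour nodes outside $C$, permute the nodes of $C$, or
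{\em translate}\/ it by adding one fixed word, digit by digit, to all colours.

\item[(R2)] Give each of the $K$ flat colours to $T$ nodes of $C$, and give distinct flat colours to the
remaining $R$ nodes, which we call {\em extra}. Such a {\em balanced}\/ colouring is a root, since $p^S(C)$
counts its monochromatic edges in $C$.

\item[(R3)] Let $\ell \in \{1,\ldots,L\} \setminus S$ and $M=K(S_{>\ell})$. In a balanced colouring, let $A$
be the set of nodes of $C$ whose first $\ell-1$ digits are zero. Exactly $M$ colours occur on $A$. Let
$U \subseteq A$ contain equally many nodes of each of them; for instance, $|U|=M$ is always possible. Changing
digit $\ell$ to $1$ on $U$ gives a root. To see this, note that, within $C$, only the pairs between $U$ and
$A \setminus U$ change split level. Before the change, $|U|\,|A \setminus U|/M$ of them were monochromatic.
After it, each has $p^S_e=1/M$.
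\end{itemize}

Let $g$ be an affine function of $(y^1,\ldots,y^L)$ that vanishes on all roots. Write
\begin{equation} \label{eq:g}
g=g_0+\sum_{\ell=1}^L\alpha^\ell \cdot d^\ell, \qquad \alpha^\ell \in \RR^E.
\end{equation}
Thus an edge $e$ contributes $\alpha^\ell_e$ if it has split level $\ell \leqslant L$, and nothing if it is
monochromatic. Put $\alpha^\ell_{uv}=0$ when $uv \notin E$.

\medskip\noindent
{\em Step 1: every $\alpha^\ell$ is supported on $E(C)$.}
Let $w,w' \notin C$ be distinct, and let $a,b$ be colours with split level $\ell$. In a root, colour $(w,w')$
in turn with $(a,b)$, $(b,a)$, $(a,a)$ and $(b,b)$. The first two values of $g$, minus the last two, give
$2\alpha^\ell_{ww'}=0$.

Next fix $w \notin C$. Suppose that $\xi=(\alpha^\ell_{uw})_{u \in C}$ is non-zero for some $\ell$, and take
the largest such $\ell$. Take a root and two colours $a,b$ with split level $\ell$. Let $X$ and $Y$ be the sets
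of nodes of $C$ that agree in the first $\ell$ digits with $a$ and with $b$, respectively. When the colour of
$w$ changes from $a$ to $b$, the split level of $uw$ falls to $\ell$ for $u \in X$, rises above $\ell$ for
$u \in Y$, and is unchanged for the other $u \in C$. So $\xi$ is orthogonal to ${\bf 1}_X-{\bf 1}_Y$, and by
(R1) to all its permutations. The permutations of a non-constant vector with non-zero sum span $\RR^C$. We thus
reach a contradiction once we make ${\bf 1}_X-{\bf 1}_Y$ such a vector.
\begin{itemize}
\item If $\ell \in S$, take $a,b$ flat, and a balanced colouring with an extra node of colour $a$ and none of
colour $b$. Moving that node to $b$ changes $|X|-|Y|$ by two. So $|X| \ne |Y|$ in one of the two colourings,
and both sets are non-empty.
\item If $\ell \notin S$ and $\ell>s$, take $a=0$ and a balanced colouring. Then $Y=\emptyset$ and
$\emptyset \ne X \ne C$.
\item If $\ell<s$, use (R3), in which $A=C$ and $M=K$, with $|U|=K$. We can then take $X=C \setminus U$ and
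$Y=U$. These are non-empty, and their sizes differ because $R \ne 0$.
\end{itemize}

\noindent
{\em Step 2: the levels in $S$.}
Suppose first that $|S| \geqslant 2$. Let $\ell \in S \setminus \{s\}$ and $uv \in E(C)$. Choose flat colours
$a,b$ with split level $\ell$ and $s$th digit $0$. Let $a',b'$ be obtained from them by changing digit $s$
to $1$. Make $u$ and $v$ extra nodes. As $R-2 \leqslant K-4$, the other extra nodes can avoid these four colours.
Colour $(u,v)$ in turn with $(a,b)$, $(a',b')$, $(a,b')$ and $(a',b)$. All four colourings are balanced. The
first two values of $g$, minus the last two, give $2\alpha^\ell_{uv}-2\alpha^s_{uv}=0$.

So, for any size of $S$, we have $\alpha^\ell=\alpha^s$ for all $\ell \in S$. On balanced colourings, $g$ is
therefore a constant minus the $\alpha^s$-weight of the monochromatic edges.

Take distinct $u,v,v' \in C$ and distinct flat colours $a,b$. Choose a balanced colouring in which $u$ is an
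extra node of colour $a$ and no extra node has colour $b$. Let $X$ and $Y$ be the sets of non-extra nodes of
$C$ with colours $a$ and $b$. We may arrange that $v \in X$ and $v' \in Y$. Moving $u$ to colour $b$ shows that
$\sum_{w \in X}\alpha^s_{uw}=\sum_{w \in Y}\alpha^s_{uw}$. The same holds with $v$ and $v'$ exchanged, so
$\alpha^s_{uv}=\alpha^s_{uv'}$. Thus $\alpha^s$ is constant on $E(C)$.

By \eqref{eq:val}, the coefficient of $d^\ell_e$ in $p^S_e$ is $-1$ for every $\ell \in S$. After subtracting
a multiple of $p^S(C)-\tau_K(n)$ from $g$, we may therefore assume that $\alpha^\ell=0$ for all $\ell \in S$.
Evaluating $g$ at a balanced colouring then gives $g_0=0$.

\medskip\noindent
{\em Step 3: the levels outside $S$.}
Let $\ell \notin S$. In a root of type (R3), the pairs between $U$ and $A \setminus U$ have split level $\ell$,
and all other pairs in $C$ have split level in $S \cup \{L+1\}$. Hence
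\begin{equation} \label{eq:split}
\sum_{u \in U}\,\sum_{v \in A \setminus U}\alpha^\ell_{uv}=0.
\end{equation}
By (R1), this holds for all sets $U \subseteq A \subseteq C$ of the same two sizes.
\begin{itemize}
\item If $\ell>\max S$, then $M=1$ and $U$ is arbitrary. Giving colour $0$ to an extra node makes
$|A|=T+1 \geqslant 2$. Then \eqref{eq:split} and \eqref{eq:cut} give $\alpha^\ell=0$.
\item If $s<\ell<\max S$, then $M \geqslant 2$ and $2 \leqslant R \leqslant K-2$. Place $j=\min\{R,M-1\}$ extra
nodes in $A$. The others fit outside $A$, as $R-j \leqslant K-M$. Now $|A|=TM+j$ is not divisible by $M$, and
$j \geqslant 2$ if $M \geqslant 3$. So Lemma~\ref{le:span} applies to the restriction of $\alpha^\ell$ to
$E(A)$, for every $A \subseteq C$ of this size. Thus $\alpha^\ell=0$.
\item If $\ell<s$, then $A=C$, $M=K$ and $n \ne 2K$. Lemma~\ref{le:span} gives $\alpha^\ell=0$ unless $n=K+1$
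and $K \geqslant 3$. In that event $R=1$, so $|S|=1$; and since $s \geqslant 2$, the pair $(S,C)$ is
exceptional.
\end{itemize}
We have shown that the original function has the form
\begin{equation} \label{eq:final}
g=\lambda\big(p^S(C)-\tau_K(n)\big)+\sum_{\ell<s}\alpha^\ell \cdot d^\ell,
\end{equation}
with each $\alpha^\ell$ supported on $E(C)$, and that the last sum is absent unless $(S,C)$ is exceptional.
This proves the theorem for $P$.

\medskip\noindent
{\em Step 4: the $x$ variables.}
It is enough to show that an affine function of $(x,y^1,\ldots,y^L)$ that vanishes on all roots agrees on
$P^x$ with an affine function of $(y^1,\ldots,y^L)$ alone. Write its value at $\chi$ as
$\sum_v\beta_v(\chi(v))+g$, with $g$ as in \eqref{eq:g}. By adjusting $g_0$, we may assume that each $\beta_v$
has mean zero over all colours. Translation does not change $g$, so averaging over the translates of a root
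shows that $g$ vanishes on it. Hence $\sum_v\beta_v(\chi(v))=0$ for every root $\chi$.

By (R1), $\beta_v$ is constant for $v \notin C$. Let $v \in C$. In a suitable balanced colouring, $v$ is an
extra node that can be moved between any two given flat colours. Translating, we find that $\beta_v(a)$ does
not depend on the digits of $a$ in $S$. Now let $\ell \notin S$, and let $\epsilon_\ell$ be the word whose only
non-zero digit is a $1$ in position $\ell$. Translate the colourings before and after the change in (R3) by a
word $a$, and compare them. We obtain
\[
\sum_{v \in U}\big(\beta_v(a+\epsilon_\ell)-\beta_v(a)\big)=0
\]
for every $U \subset C$ with $|U|=M$. As $1 \leqslant M<n$, each term is zero. So every $\beta_v$ is constant,
and hence zero.\hfill$\Box$\\

\noindent
{\bf Proof of Theorem \ref{th:tour}:}
Let $f=2y^i(C)-y^{i-1}(H)+k_i-1$, and take $S=\{i\}$ in the preceding proof. By Proposition~\ref{pr:tour},
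$f$ vanishes on every root. So, by Step~4, it suffices to treat $P$.

Let $g$ be an affine function that vanishes on all colourings with $f=0$. It vanishes on all roots, and so
has the form \eqref{eq:final}. Moreover,
\[
f-2\big(p^{\{i\}}(C)-1\big)=\sum_{e \in H}(1-y^{i-1}_e)-\frac{2}{k_i}\sum_{e \in E(C)}(1-y^{i-1}_e),
\]
and $1-y^{i-1}_e=\sum_{\ell<i}d^\ell_e$. After subtracting a multiple of $f$, we therefore have
$g=\sum_{\ell<i}\alpha^\ell \cdot d^\ell$, with each $\alpha^\ell$ supported on $E(C)$.

Fix $\ell<i$, and let $U$ be a non-empty proper subset of $C$ whose nodes are consecutive on $H$. Both $U$ and
$C \setminus U$ have at most $k_i$ nodes, so we can give distinct $i$th digits within each. Set digit $\ell$ to
$1$ on $U$, and set all remaining digits to $0$. Then $y^i(C)=0$ and $y^{i-1}(H)=k_i-1$, so $f=0$. It follows
that $\alpha^\ell \cdot \delta(U)=0$. This equation also holds for $U=\emptyset$ and $U=C$.

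We finish with the usual argument for circular splits (cf.\ \cite{BD}). Given $uv \in E(C)$, let $I$ be the
set of interior nodes of one of the two paths from $u$ to $v$ in $H$. All four sets in \eqref{eq:cut} are
then consecutive on $H$, and so $\alpha^\ell_{uv}=0$.\hfill$\Box$\\

\noindent
{\bf Proof of Theorem \ref{th:free}:}
Let $S=\{i\}$ and $f=c \cdot p^S-c_0$. By the proof of Theorem~\ref{th:lift}, a colouring has $f=0$ if and
only if all of its labellings \eqref{eq:label} are tight.

Suppose first that $i \geqslant 2$ and that some $\alpha \ne 0$ is orthogonal to $\delta(U)$ for all free $U$.
Take a colouring with $f=0$, and let $U_b$ be the set of nodes with first digit $b$. Choose $\theta_w=t$ for
the words $w$ that start with $b$, and $\theta_w=0$ for the others. Letting $t$ vary shows that $U_b$ is free.
Since $d^1=\frac12\sum_b\delta(U_b)$, the function $\alpha \cdot d^1$ vanishes on the face $f=0$. It is not a
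multiple of $f$, because $f$ involves $y^i$. So the face is not a facet.

Conversely, suppose that the condition holds, and let $g$, written as in \eqref{eq:g}, vanish on the face.
Identify each labelling with the flat colouring that has it as $i$th digit. For these colourings,
$p^S={\bf 1}-d^i$ and $d^\ell=0$ for $\ell \ne i$. As $c \cdot \pi \geqslant c_0$ defines a facet of
$P_{k_i}(G)$, we can subtract a multiple of $f$ from $g$ to get $g_0=0$ and $\alpha^i=0$.

Let $\ell>i$ and $uv \in E$. The facet is not given by $\pi_{uv} \geqslant 0$, so some tight labelling puts
$u$ and $v$ in the same class $A$. Setting digit $\ell$ to $1$ on any $U \subseteq A$ leaves $p^S$ unchanged.
So the restriction of $\alpha^\ell$ to $E(A)$ is orthogonal to $\delta(U)$ for all $U \subseteq A$, and
\eqref{eq:cut} gives $\alpha^\ell_{uv}=0$.

Let $\ell<i$, and let $U$ be free, as witnessed by $\sigma$. Start from $\sigma$ and set digit $\ell$ to $1$ on
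$U$. Up to an additive constant, each labelling \eqref{eq:label} of the resulting colouring has the form
$\sigma+t\,{\bf 1}_U$. So $f=0$, and therefore $\alpha^\ell \cdot \delta(U)=0$. These vectors $\delta(U)$ span
$\RR^E$, so $\alpha^\ell=0$. Thus $g=0$, and the face is a facet.\hfill$\Box$

\end{document}
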